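\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\newcommand{\KK}{\mathcal K}
\newcommand{\hQ}{\widehat Q}
\newcommand{\err}{\mathrm{err}}

\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}\numberwithin{defn}{section}
\newtheorem{lemma}{Lemma}

\title{Sharp Moment Conditions for the Limit Theorem\\ in Singular Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Watanabe's limit theorem for singular regression expresses the generalization and training errors by two invariants, and gives an equation which estimates the former from the latter. His analyticity assumption, applied to a sum of $H\ge2$ sinusoids, requires an exponential moment of the input. We determine how far this can be weakened when the true regression function is zero. At and above the Bayes temperature, a finite moment of order $4\lfloor\sqrt H\rfloor+2$ is sufficient. For all temperatures together, a finite moment of order $4H-2$ is sufficient. Neither order can be lowered. Moreover, for every Student $t$ input with finite variance, if the model is wide enough, then the equation underestimates the gap between the two errors by a factor which tends to infinity as the noise level decreases.
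\end{abstract}

\section{Introduction}

Let $H\ge2$ be an integer and let $W$ be the closed unit ball of $\R^{2H}$. For $w=(a,b)\in W$ and $x\in\R$ put
\[
f(x,w)=\sum_{h=1}^{H}a_h\sin(b_hx).
\]
Let $X$ have a density $q(x)$, and let $Y\sim\mathcal N(0,\sigma^2)$ be independent of $X$, so that the true regression function is zero. Given independent copies $(X_i,Y_i)$, $i=1,\dots,n$, a prior density $\varphi$ and an inverse temperature $\beta>0$, we write $E_w[\;\;]$ for the average over the distribution proportional to
\[
\exp\Bigl(-\frac\beta2\sum_{i=1}^n(Y_i-f(X_i,w))^2\Bigr)\varphi(w)\,dw .
\]
Put $\tau=\beta\sigma^2$. The Bayes posterior is the case $\tau=1$. With $m_n(x)=E_w[f(x,w)]$, the generalization error, training error and functional variance are
\begin{gather*}
G=\frac12E_{X,Y}[(Y-m_n(X))^2],\qquad
T=\frac1{2n}\sum_{i=1}^n(Y_i-m_n(X_i))^2,\\
V=\sum_{i=1}^n\bigl(E_w[f(X_i,w)^2]-m_n(X_i)^2\bigr).
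\end{gather*}

Let $S=\sigma^2/2$. For a general class of singular regression models, Watanabe \cite{W09} proved that there are constants $\lambda$ and $\nu=\nu(\beta)$, the real log canonical threshold and the singular fluctuation, such that
\begin{equation}\label{eq:limit}
\begin{gathered}
E[V]\to\frac{2\nu}\beta,\qquad
n(E[G]-S)\to\frac{\lambda-\nu}\beta+\nu\sigma^2,\\
n(E[T]-S)\to\frac{\lambda-\nu}\beta-\nu\sigma^2 .
\end{gathered}
\end{equation}
He deduced the equation of state
\begin{equation}\label{eq:state}
B_n:=n\Bigl(E[G]-E\Bigl[\Bigl(1+\frac{2\beta V}{n}\Bigr)T\Bigr]\Bigr)\to0,
\end{equation}
which makes $(1+2\beta V/n)T$ an information criterion. The model above with $H=2$ is the example given in that paper.

Assumption (A2) of \cite{W09} asks that $w\mapsto f(\cdot,w)$ be analytic with values in $L^s(q)$, where $s\ge8$ for (\ref{eq:limit}) and $s\ge12$ for (\ref{eq:state}). Our $f$ is bounded and entire, so this may look harmless. However, Cauchy's estimates at $b=0$ show that (A2) forces $E[|X|^{2j-1}]\le C^j(2j-1)!$, and hence an exponential moment of $X$. The Fisher information, on the other hand, is finite as soon as $E[X^2]<\infty$. We ask where between these two conditions the theorem stops being true. The answer depends on the width $H$.

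Conditions of the type (A2) are kept in later work on information criteria \cite{W10,HKT}. The real log canonical threshold of a three-layer network with one input and one output was found by Aoyagi and Watanabe \cite{AW}; see \cite{K} for recent bounds for more general networks. A counterexample to the universal learning curve is given in \cite{W10b}, but there the true distribution is unrealizable. It is also known that a leverage point can separate information criteria from cross validation in a finite sample \cite{W18}. To our knowledge, no sharp condition on the input distribution has been given for the present problem.

Some of our tools are borrowed. The Gaussian partial integration and the renormalized distribution follow \cite{W09}. The comparison of errors at old and new inputs is familiar from linear regression \cite{RT}. The use of many separated directions to make a likelihood ratio diverge goes back to Hartigan \cite{Ha} and Fukumizu \cite{F}.

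\vskip3mm\noindent
{\bf Example} For the model $a\sin(bx)+c\sin(dx)$ of \cite{W09}, we show that (\ref{eq:limit}) and (\ref{eq:state}) hold at every temperature if $E[X^6]<\infty$, and that $6$ is optimal. In Bayes estimation with small noise, (\ref{eq:state}) is false for Student inputs with $5$ degrees of freedom. With $7$ degrees of freedom it is true for two sinusoids and false for five.

\section{Main Results}

\noindent{\bf Basic Assumptions.}\\
(B1) The density $\varphi$ is continuous and positive on $W$.\\
(B2) The input satisfies $E[X^2]<\infty$.
\vskip3mm\noindent
These are assumed throughout. We put
\[
k=\lfloor\sqrt H\rfloor,\quad J=\lceil\sqrt H\rceil,\quad
\gamma=\frac{H-k^2}{2k+1},\quad
\lambda=\frac{k+\gamma}2=\frac{H+k^2+k}{4k+2}.
\]
Thus $k+1\le H$, $0\le\gamma<1$, and $\lambda$ is the value found in \cite{AW}. The theorems of this section are proved in section \ref{sec:proof}.

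\begin{theorem}\label{th:suff}
Assume one of the following:
\begin{itemize}
\item[(a)] $\tau\le1$ and $E[X^{4k+2}]<\infty$;
\item[(b)] $E[X^{4H-2}]<\infty$.
\end{itemize}
Then (\ref{eq:limit}) holds for some finite $\nu$, and (\ref{eq:state}) holds.
\end{theorem}

\begin{defn}
A normal scale mixture is a finite or countable convex combination of centered normal densities.
\end{defn}

The next two theorems show that both exponents are optimal, even among these symmetric and unimodal densities.

\begin{theorem}\label{th:first}
For every $s<4k+2$ and all $\sigma,\beta>0$, there is a normal scale mixture $q$ with $E[(1+|X|)^s]<\infty$ for which
\[
\liminf_{n\to\infty}B_n<0 .
\]
For this $q$, no constants $\lambda,\nu$ satisfy (\ref{eq:limit}).
\end{theorem}

\begin{theorem}\label{th:second}
For every $s<4H-2$, there are a normal scale mixture $q$ with $E[(1+|X|)^s]<\infty$ and a constant $\tau_0$ such that, whenever $\beta\sigma^2>\tau_0$,
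\[
\limsup_{n\to\infty}\frac{E[V]}{\log n}>0,\qquad
\liminf_{n\to\infty}\frac{n(E[T]-S)}{\log n}<0 .
\]
\end{theorem}

The order $\log n$ is the largest possible, by Lemma \ref{le:crude}. If $E[|X|^{ps}]<\infty$, then $w\mapsto f(\cdot,w)$ is of class $C^p$ with values in $L^s(q)$. Hence Theorem \ref{th:first} with large $H$ shows that analyticity in (A2) cannot be replaced by any finite order of smoothness, whatever $s$ is, even for a bounded entire model.

The densities in these two theorems are constructed for the purpose, and the failure occurs along a subsequence. For ordinary power tails, it occurs at all large $n$, and the criterion is too optimistic.

\begin{theorem}\label{th:power}
Assume $c(1+|x|)^{-1-\alpha}\le q(x)\le C(1+|x|)^{-1-\alpha}$ for some $c,C>0$, where $2<\alpha<4J-2$. Fix $\tau\in(0,1]$ and put $\beta=\tau/\sigma^2$. Then
\[
\limsup_{\sigma\to0}\;\limsup_{n\to\infty}\frac{E[V]+n|E[T]-S|}{\sigma^2}<\infty,
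\]
whereas
\[
\lim_{\sigma\to0}\;\liminf_{n\to\infty}\frac{n(E[G]-S)}{\sigma^2}
=\lim_{\sigma\to0}\;\liminf_{n\to\infty}\frac{B_n}{\sigma^2}=+\infty .
\]
\end{theorem}

For $\tau=1$, (\ref{eq:limit}) and (\ref{eq:state}) would give the values $\lambda$ and $0$ for the last two limits. If $H$ is not a square, then $4J-2=4k+2$, so this upper limit on $\alpha$ cannot be raised, by Theorem \ref{th:suff}. Dividing $Y$ and $a$ by $\sigma$ shows that small noise is the same as unit noise with a wide prior on the amplitudes.

Leave-one-out cross validation behaves differently. Its expectation is $E[G]$ at sample size $n-1$, so by Lemma \ref{le:loo} its bias is $o(1/n)$ under (B1) and (B2) alone.

\section{Preparation of Proof}

The letters $c,C$ denote positive constants which may change from line to line, and $\asymp$ means equality up to such constants. We write $\|g\|_L=\sup_{|x|\le L}|g(x)|$. Note that $|f|\le\sqrt H$. Define vectors in $\R^n$ by $\mathbf z=(Y_i/\sigma)_i$ and $\mathbf f(w)=(f(X_i,w)/\sigma)_i$, and put
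\begin{gather*}
\Xi=\mathbf z\cdot\mathbf f,\qquad \hQ=|\mathbf f|,\qquad
\KK=nE_X[\min(1,f(X,w)^2/\sigma^2)],\\
\LL=\exp(\tau\Xi-\tau\hQ^2/2),\qquad Z=\int\LL\varphi\,dw .
\end{gather*}
Then $E_w[F]=Z^{-1}\int F\LL\varphi\,dw$. For fixed $w$ and $0<c\le1$,
\begin{equation}\label{eq:basic}
E[e^{-c\hQ^2}]\le e^{-c\KK/2},\qquad
\LL(a,b)+\LL(-a,b)\ge2e^{-\tau\hQ^2/2}.
\end{equation}
The first inequality follows from $1-e^{-ct}\ge(c/2)\min(1,t)$. For a random function $A(w)\ge0$, Markov's inequality gives
\begin{equation}\label{eq:markov}
E_w\bigl[1\{A>\log E_w[e^A]+t\}\bigr]\le e^{-t}.
\end{equation}
Hence moment bounds and uniform integrability pass from $\log E_w[e^A]$ to $A$, under the joint expectation $E[E_w[\;\;]]$.

\begin{defn}
In the numbering of \cite{W09}, let
\[
D_2=nE_X[m_n(X)^2],\qquad D_3=\sigma^2E_w[\hQ^2],\qquad D_4=\sum_{i=1}^nm_n(X_i)^2 .
\]
\end{defn}

We have $V=D_3-D_4\ge0$. Partial integration in $Y_i$ gives $E[\sum_iY_im_n(X_i)]=\tau E[V]$. Therefore
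\begin{gather}
n(E[G]-S)=\tfrac12E[D_2],\qquad n(E[T]-S)=\tfrac12E[D_4]-\tau E[V],\label{eq:GT}\\
B_n=\tfrac12E[D_2-D_4]-2\beta E[V(T-S)].\label{eq:B}
\end{gather}
In the next two lemmas $\sigma$ and $\beta$ are fixed, $n\ge3$, and the estimates are uniform over densities whose second moments are bounded by a given number.

\begin{lemma}\label{le:crude}
$E\bigl[E_w[\hQ^4+(nE_X[f^2])^2]\bigr]\le C(\log n)^2$.
\end{lemma}
\begin{proof}
The map $\mathbf f$ has Lipschitz constant at most $C(n+\sum X_i^2)^{1/2}$ on $[-1,1]^{2H}$. By Lemma \ref{le:gauss} in Appendix, applied conditionally on the inputs, $\Xi\le\hQ^2/4+U$ for all $w$, where $U\ge0$ and $E[U^2]\le C(\log n)^2$. On $\{|a|\le n^{-1/2}/2,\ |b|\le1/2\}$ we have $\hQ\le C$, so $Z\ge cn^{-H/2}$ by (\ref{eq:basic}). With $c=\min(1,\tau/8)$,
\[
E_w[e^{c\hQ^2+c\KK/2}]\le Cn^{H/2}e^{\tau U}\int e^{-c\hQ^2+c\KK/2}\varphi\,dw .
\]
The last integral has expectation at most $1$. Now use (\ref{eq:markov}) and $nE_X[f^2]\le C\KK$.
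\end{proof}

Let $E'_w$ be the posterior average for the first $n-1$ samples, and let $\bar f(x)=E'_w[f(x,w)^2]^{1/2}$.

\begin{lemma}\label{le:loo}
With constants depending only on $H,\sigma,\beta$,
\begin{align}
E_{Y_n}\bigl[|m_n(x)^2-m_{n-1}(x)^2|\bigr]&\le C\bar f(x)^2\bar f(X_n),\label{eq:up}\\
E_{Y_n}[m_n(X_n)^2]&\ge c\bigl(\bar f(X_n)^2-m_{n-1}(X_n)^2\bigr)^2.\label{eq:low}
\end{align}
Moreover $nE[m_n(X)^2-m_{n-1}(X)^2]\to0$, and
\begin{equation}\label{eq:loo}
B_n=\frac12E[D_2-D_4]+o(1)=\frac n2E[m_{n-1}(X_n)^2-m_n(X_n)^2]+o(1).
\end{equation}
\end{lemma}
\begin{proof}
The last sample multiplies the posterior by a constant times
\[
F(w)=\exp\bigl(\beta Y_nf(X_n,w)-\beta f(X_n,w)^2/2\bigr).
\]
We have $F^{\pm1}\le e^{C(1+|Y_n|)}$ and $|F-1|\le e^{C(1+|Y_n|)}|f(X_n,w)|$. The difference $m_n(x)-m_{n-1}(x)$ is the $E'_w$-covariance of $f(x,w)$ and $F$, divided by $E'_w[F]$. Its absolute value is thus at most $e^{C(1+|Y_n|)}\bar f(x)\bar f(X_n)$. Since $|m_{n-1}|\le\bar f\le\sqrt H$, this proves (\ref{eq:up}).

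By partial integration, $E_{Y_n}[Y_nm_n(X_n)]$ is $\tau$ times the $Y_n$-average of the $E_w$-variance of $f(X_n,w)$. If $|Y_n|\le1$, then $F/E'_w[F]\ge c$, so this variance is at least $c(\bar f(X_n)^2-m_{n-1}(X_n)^2)$. The Cauchy--Schwarz inequality gives (\ref{eq:low}).

By (\ref{eq:up}) and Lemma \ref{le:crude},
\[
n|E[m_n(X)^2-m_{n-1}(X)^2]|\le CnE\bigl[E_X[\bar f^2]^{3/2}\bigr]\le Cn^{-1/2}(\log n)^{3/2}.
\]
Next,
\[
|T-S|\le\Bigl|\frac1{2n}\sum Y_i^2-S\Bigr|+\Bigl(\frac1n\sum Y_i^2\Bigr)^{1/2}\Bigl(\frac{D_3}n\Bigr)^{1/2}+\frac{D_3}{2n}.
\]
Lemma \ref{le:crude} gives $E[(T-S)^2]\le C(\log n)/n$ and $E[V^2]\le C(\log n)^2$. So the last term of (\ref{eq:B}) tends to zero. Finally $E[D_4]=nE[m_n(X_n)^2]$ by symmetry, and (\ref{eq:loo}) follows.
\end{proof}

The counterexamples are made by adding rare inputs of large size, one scale at a time. Fix $2\le s<s'$ and numbers $0<\mu_n\le(\log n)^2$. For a finite normal scale mixture $q_0$, put
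\begin{equation}\label{eq:mix}
q_0^{(n)}=\Bigl(1-\frac{\mu_n}n\Bigr)q_0+\frac{\mu_n}n\,\mathcal N(0,L_n^2),\qquad L_n=n^{1/s'}.
\end{equation}
Then $\int(1+|x|^s)|q_0^{(n)}-q_0|\,dx\to0$.

\begin{lemma}\label{le:hump}
Let each $A_n(q)$ be a real functional of the density which is continuous in $L^1(dx)$. Assume $\liminf_nA_n(q_0^{(n)})\ge c_*$ for every $q_0$, with one constant $c_*$. Then there is a normal scale mixture $q$ with a finite $s$-th moment and $\limsup_nA_n(q)\ge c_*$.
\end{lemma}
\begin{proof}
Start from any $q_0$, and put $q_j=q_{j-1}^{(n_j)}$. Take $n_j>n_{j-1}$ so large that
\[
A_{n_j}(q_j)\ge c_*-2^{-j},\qquad\int(1+|x|^s)|q_j-q_{j-1}|\,dx\le2^{-j},
\]
and $|A_{n_i}(q_j)-A_{n_i}(q_{j-1})|\le2^{-j}$ for all $i<j$. The limit $q$ satisfies $A_{n_j}(q)\ge c_*-2^{1-j}$.
\end{proof}

\section{Neighborhood of Singularities}

The function $E_X[f(X,w)^2]$ need not be analytic, so Hironaka's theorem does not apply to it. We use explicit coordinates for the frequencies instead. In this section and the next, two situations are treated together.
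\begin{itemize}
\item[(I)] $q,\sigma,\beta$ are fixed as in Theorem \ref{th:suff}, and $n\to\infty$. We put $\ell=\infty$.
\item[(II)] $q,\tau$ are fixed as in Theorem \ref{th:power}. We put $\ell=n^{1/\alpha}$, and $(n,\sigma)$ runs through a sequence with $\sigma\to0$ and $\sigma\ell\ge1$.
\end{itemize}
Constants are uniform along the sequence, and finitely many terms may be discarded. Define a Hilbert norm by
\[
Q(g)^2=\frac n{\sigma^2}\int_{|x|\le\ell}g(x)^2q(x)\,dx,
\]
and write $Q$ for $Q(f(\cdot,w))$. The Taylor series of $f$ is $\sum_jp_j(w)\psi_j(x)$, where
\[
p_j(a,b)=\sum_{h=1}^Ha_hb_h^{2j-1},\qquad\psi_j(x)=\frac{(-1)^{j-1}x^{2j-1}}{(2j-1)!}.
\]
For $1\le j\le k+1$ put
\[
\epsilon_j=1/Q(x^{2j-1}),\qquad\rho_j=\epsilon_j^{1/(2j-1)},\qquad\theta_j=p_j/\epsilon_j .
\]
Also put $\rho=\rho_{k+1}$, $R=1+|b|/\rho$, $W_r=\{w\in W;\ |\theta|\le r,\ |b|\le r\rho\}$, and
\[
v_0=\rho^{H-k^2}\epsilon_1\cdots\epsilon_k,\qquad
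v=\begin{cases}v_0&(\gamma>0),\\ v_0\log(\rho/\rho_k)&(\gamma=0).\end{cases}
\]

In (I), $\rho_j\asymp n^{-1/(4j-2)}$. In (II), the numbers $\kappa_j=n\int_{|x|\le\ell}(x/\ell)^{4j-2}q\,dx$ decrease in $j$, and $\kappa_j\asymp1$ for $J\le j\le H$. Moreover $\ell\rho_j=(\sigma/\sqrt{\kappa_j})^{1/(2j-1)}$, so $\ell\rho\to0$. In both situations,
\[
\rho_1\le\dots\le\rho_k=o(\rho),\qquad\rho\to0 .
\]

If $g$ is a sum of at most $H$ sinusoids, Lemma \ref{le:trig}(b) gives $\|g\|_L^2\le CL^{-1}\int_{L/2}^Lg^2dx$. The same holds for polynomials of degree at most $2k$, by scaling. In (II), integration against $q(\pm L)\,dL$ yields, for both kinds of $g$,
\begin{equation}\label{eq:sup}
\frac n{\sigma^2}\int_{|x|\le\ell}\|g\|_{|x|}^2\,q(x)\,dx\le CQ(g)^2 .
\end{equation}

Put $\err(x)=|\rho x|^{2k+1}\min(1,|\rho x|^2)$. Taylor's formula gives
\begin{align}
\Bigl|f-\sum_{j\le k}p_j\psi_j\Bigr|&\le C(|b||x|)^{2k+1},\label{eq:T1}\\
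\Bigl|f-\sum_{j\le k+1}p_j\psi_j\Bigr|&\le C_r\,\err(x)\qquad(|b|\le r\rho).\label{eq:T2}
\end{align}
We have $Q(\err)\to0$, by dominated convergence in (I) and by $\ell\rho\to0$ in (II). For $j\le k$ we have $|\theta_j|\le CQ(\sum_{i\le k}p_i\psi_i)$, by linear independence in (I) and by (\ref{eq:sup}) in (II). Consequently
\begin{equation}\label{eq:theta}
|\theta|\le C(Q+R^{2k+1})\ \text{ on }W,\qquad Q\le C|\theta|+o(1)\ \text{ on }\{|b|\le r\rho\}.
\end{equation}

\begin{lemma}\label{le:vol}
There is $\eta>0$ such that, for all $t\ge1$,
\[
\int_{\{w\in W;\,Q\le t\}}R^\eta\,dw\le Ct^Hv .
\]
If $\gamma=0$, the part of this region where $|b|\notin[\rho_k,\rho]$ has volume at most $Ct^Hv_0$.
\end{lemma}
\begin{proof}
{\it Step 1: integration in $a$.} Relabel the frequencies successively so that, among $b_j,\dots,b_H$, the point $b_j$ is farthest from
\[
\mathcal Z_j=\{0,\pm b_1,\dots,\pm b_{j-1}\}.
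\]
Let $\delta_j$ be its distance from $\mathcal Z_j$. Then $\delta_1\ge\dots\ge\delta_H$ and $\delta_1\asymp|b|$. Each $b_j$ has the form $z\pm\delta_j$ with $z\in\mathcal Z_j$. Hence the image of $db$ under $b\mapsto\delta$ has a bounded density.

Let $d_j$ be the $Q$-distance from $\sin(b_jx)$ to the span of the preceding sinusoids. The quadratic form $|a|^2+Q^2$ in $a$ has determinant at least $\prod_j(1+d_j^2)$, by Gram--Schmidt orthogonalization. So the set $\{a;\ |a|\le1,\ Q\le t\}$ has volume at most $Ct^H\prod_j\min(1,1/d_j)$. It remains to bound
\begin{equation}\label{eq:integrand}
\prod_{j=1}^H\delta_j\min(1,1/d_j)
\end{equation}
by a function of $\delta$, and to integrate it against $R^\eta\prod_jd\delta_j/\delta_j$.

In (I) put $F_j(\delta)=\delta^{2j-1}/\epsilon_j$ for $j\le k+1$. In (II) put $F_j(\delta)=Q(\min(1,\delta|x|)^{2j-1})$ for $j\le H$; this equals $\delta^{2j-1}/\epsilon_j$ if $\delta\le1/\ell$ and $j\le k+1$. Lemma \ref{le:trig}(d), combined with Lemma \ref{le:trig}(c) in (I) and with (\ref{eq:sup}) in (II), gives
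\begin{equation}\label{eq:pivot}
d_j\ge cF_j(\delta_j),\qquad d_2\ge c\,\frac{\delta_2}{\delta_1}F_2(\delta_1).
\end{equation}
For the second bound we used that at most one of $0,\pm b_1$ is at distance less than $\delta_1/2$ from $b_2$.

{\it Step 2: situation (I), and the range $\delta_1\le1/\ell$ in (II).} Given $0<\Theta\le H+1/2$, choose $(\vartheta_j)=(1,\dots,1,\vartheta,0,\dots,0)$ with $0\le\vartheta\le1$ and $\sum_j(2j-1)\vartheta_j=\Theta$. Since $\Theta<(k+1)^2$, we have $\vartheta_j=0$ for $j>k+1$. Use $\min(1,1/d_j)\le d_j^{-\vartheta_j}$, with the second bound of (\ref{eq:pivot}) for $j=2$. Then (\ref{eq:integrand}) is at most a constant times
\[
\Phi_\Theta(\delta)=\delta_1^{H-\Theta}\prod_{j\le k+1}\epsilon_j^{\vartheta_j}\prod_{l=2}^H\Bigl(\frac{\delta_l}{\delta_{l-1}}\Bigr)^{e_l},
\]
where
\[
e_l=H-l+1-(\Theta-(l-1)^2)_++2\vartheta_21_{\{l=2\}} .
\]
Every $e_l$ is positive. This is clear if $\Theta\le(l-1)^2$. Otherwise $e_l=H-\Theta+(l-1)(l-2)\ge3/2$ for $l\ge3$. For $l=2$ we have $e_2=H-\Theta+2\vartheta_2$ with $\vartheta_2>0$, and $\vartheta_2\ge1/3$ if $\Theta>H$.

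Thus integration in $\delta_2,\dots,\delta_H$ leaves at most $C\delta_1^{H-\Theta}\prod\epsilon_j^{\vartheta_j}$. The choices $\Theta=k^2$, $\Theta=H+1/2$, and, when $\gamma=0$, $\Theta=H-1$ give respectively
\begin{equation}\label{eq:three}
Cv_0(\delta_1/\rho)^{H-k^2},\qquad Cv_0(\delta_1/\rho)^{-1/2},\qquad Cv_0\,\delta_1/\rho_k .
\end{equation}

{\it Step 3: the range $\delta_1>1/\ell$ in (II).} For $1/\ell\le\delta\le1$,
\[
F_j(\delta)^2\asymp n\sigma^{-2}\delta^{\min(4j-2,\alpha)},
\]
with an additional factor $\log(e/\delta)$ if $4j-2=\alpha$. Since $\alpha>2$, there is $\eta_1>0$ such that, for $1\le A\le\ell$,
\[
F_1(A/\ell)\ge cAF_1(1/\ell),\qquad F_j(A/\ell)\ge cA^{1+\eta_1}F_j(1/\ell)\quad(j\ge2).
\]
Also $F_j(1/\ell)=\sqrt{\kappa_j}/\sigma\ge c$. Put $A=\ell\delta_1$ and $\bar\delta_j=\min(\delta_j,1/\ell)$. By (\ref{eq:pivot}),
\begin{align*}
\delta_j\min(1,1/d_j)&\le C\bar\delta_j\min(1,1/F_j(\bar\delta_j)),\\
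\delta_2\min(1,1/d_2)&\le C\min\bigl(\bar\delta_2,\ A^{-\eta_1}\bar\delta_1/F_2(\bar\delta_1)\bigr).
\end{align*}
So (\ref{eq:integrand}) is at most $CA^{-\eta_1/3}\Phi_{H+1/2}(\bar\delta)$. Integrate in $\delta_2,\dots,\delta_H$. Each variable larger than $1/\ell$ contributes at most $\log A$, and the other integrals converge as in Step 2. The result is at most
\[
Cv_0(\ell\rho)^{1/2}A^{-\eta_1/3}(1+\log A)^H\le Cv_0(\delta_1/\rho)^{-2\eta},
\]
where $2\eta=\min(1/2,\eta_1/4)$. Integrating this bound and (\ref{eq:three}) against $R^\eta d\delta_1/\delta_1$ proves both assertions.
\end{proof}

We next find the limit of the rescaled prior. Put $u=b/|b|$ and
\[
y=|b|/\rho\quad(\gamma>0),\qquad y=\frac{\log(\rho/|b|)}{\log(\rho/\rho_k)}\quad(\gamma=0).
\]
Let $P_u$ be the matrix of $a\mapsto(p_j(a,u))_{j\le k}$ and $\Delta(u)=\det(P_uP_u^T)^{1/2}$. Define
\[
\mathfrak m(da,du)=\varphi(a,0)\,\Delta(u)^{-1}d_ua\,du,
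\]
where $du$ is the surface measure of the unit sphere and $d_ua$ is the Lebesgue measure on the unit ball of $\ker P_u$. The Vandermonde formula gives $\Delta(u)\ge\prod_{j\le k}\prod_{z\in\mathcal Z_j}|u_j-z|$. Hence $\int\Delta^{-1}du<\infty$, by Step 2 with $\Theta=k^2$.

Define a measure $\Lambda^*$ in the variables $(\theta,a,u,y)$ by
\[
\Lambda^*=\begin{cases}
d\theta_1\cdots d\theta_k\,\mathfrak m(da,du)\,y^{H-k^2-1}dy\ \text{ on }y>0&(\gamma>0),\\
d\theta_1\cdots d\theta_k\,\mathfrak m(da,du)\,dy\ \text{ on }0<y<1&(\gamma=0),
\end{cases}
\]
where $\theta_{k+1}=y^{2k+1}p_{k+1}(a,u)$ in the first case and $\theta_{k+1}=0$ in the second. Let $\Lambda$ be $|\theta_{k+1}|^{\gamma-1}d\theta$ on $\R^{k+1}$ if $\gamma>0$, and the Lebesgue measure on $\R^k\times\{0\}$ if $\gamma=0$. Its support is a copy of $\R^J$, and it is homogeneous of degree $2\lambda$.

\begin{lemma}\label{le:prior}
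For $r\ge1$, the image of $v^{-1}1_{W_r}\varphi\,dw$ under $w\mapsto(\theta,a,u,y)$ converges weakly to the restriction of $\Lambda^*$ to $\{|\theta|\le r,\ y\le r\}$. The $(\theta,a)$-marginal of $\Lambda^*$ is $\Lambda\otimes\omega$, where $\omega$ is a finite measure which depends only on $H,\varphi$ and satisfies $\int|a|^2d\omega>0$.
\end{lemma}
\begin{proof}
Write $b=tu$ and decompose $a=a^0+a^\perp$ orthogonally, with $a^0\in\ker P_u$. Since $\theta_j=(t/\rho_j)^{2j-1}p_j(a,u)$,
\[
dw=v_0\,(t/\rho)^{H-k^2}\frac{dt}t\,\Delta(u)^{-1}du\,d_ua^0\,d\theta_1\cdots d\theta_k .
\]
If $\gamma=0$, the part of $W_r$ where $y\notin(0,1)$ has volume $O(v_0)=o(v)$, by (\ref{eq:theta}) and Lemma \ref{le:vol}, and we discard it. For fixed $(\theta_1,\dots,\theta_k,a^0,u,y)$ we then have $t\to0$ and $t/\rho_k\to\infty$. So $a^\perp\to0$, $w\to(a^0,0)$, and $\theta_{k+1}$ tends to the value specified above. Dominated convergence proves the first assertion.

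The second assertion is immediate if $\gamma=0$. Let $\gamma>0$. Since $k+1\le H$, we have $p_{k+1}(a,u)\ne0$ for $\mathfrak m$-almost all $(a,u)$. Substitute $\theta_{k+1}$ for $y$ and use the invariance of $\mathfrak m$ under $u\mapsto-u$. This gives the product form, with $\omega$ the $a$-marginal of $(4k+2)^{-1}|p_{k+1}|^{-\gamma}\mathfrak m$. By the first assertion, (\ref{eq:theta}) and Lemma \ref{le:vol}, $\Lambda^*(|\theta|<1,\ y<r)$ is bounded independently of $r$. Hence $\omega$ is finite.
\end{proof}

\section{Renormalized Distribution}

Put
\[
M=1+\sigma^{-2}\sum_{i=1}^n\sum_{j\le k+1}\epsilon_j^2X_i^{4j-2}.
\]
The terms with $|X_i|\le\ell$ have total expectation $k+1$. In (II), the sum of the other terms, raised to the power $1/(2k+1)$, is at most $C\sum_i(X_i/\ell)^21_{\{|X_i|>\ell\}}$, which has bounded expectation. Thus every moment of $\log M$ is bounded.

\begin{lemma}\label{le:ui}
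The functions $\hQ^2$, $Q^2$ and $\log R$ are uniformly integrable under $E[E_w[\;\;]]$. In particular, by (\ref{eq:theta}), $E[E_w[1_{W\setminus W_r}]]\to0$ as $r\to\infty$, uniformly along the sequence.
\end{lemma}
\begin{proof}
{\it Step 1: the denominator.} By Lemma \ref{le:prior}, $W_1$ has volume at least $cv$. By (\ref{eq:T1}), $\hQ^2\le CM$ on $W_1$. Integrate over the image of $W_1$ under $a\mapsto a/\sqrt M$ and use (\ref{eq:basic}). This gives $Z\ge cvM^{-H/2}$.

{\it Step 2: comparison of $Q$ and $\KK$.} In (I), $Q^2\le C\KK$. In (II), put $t=\|f\|_\ell/\sigma$. Then $Q^2\le\max(1,t^2)\KK$. If $t>1$, let $L=\ell t^{-1/(2H-1)}$. We have $L\ge\ell\sigma/\sqrt H\ge c$, and $\|f\|_L\ge c\sigma$ by Lemma \ref{le:trig}(a). Lemma \ref{le:trig}(b) gives $\KK\ge cnL^{-\alpha}=ct^{\alpha/(2H-1)}$. So $Q\le C(1+\KK)^C$ in both situations. By Lemma \ref{le:vol}, for every fixed $c>0$,
\begin{equation}\label{eq:int}
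\int_WR^\eta e^{-c\KK}dw\le Cv .
\end{equation}

{\it Step 3: the numerator.} We show that, for some $0<c\le1$,
\begin{equation}\label{eq:dom}
\LL\le e^UR^{\eta/2}e^{-2c\hQ^2+c\KK/8}\,\Psi,
\end{equation}
where $U\ge0$ does not depend on $w$, and $\Psi(w)\ge0$ has conditional expectation at most $1$ given the inputs.

Let $\tau\le1$. Let $\mathcal P\subset\R^n$ be spanned by $(\psi_j(X_i))_i$, $j\le k$. The vector $\mathbf f$ is the sum of an element of $\mathcal P$ and the vector of the remainders in (\ref{eq:T1}) divided by $\sigma$. For $b=2^l\rho b'$, the latter vector is a Lipschitz function of $(a,b')\in[-1,1]^{2H}$ with constant $C2^{(2k+1)l}\sqrt M$. Let $U_l$ be the corresponding supremum in Lemma \ref{le:gauss}, and put $U=\sup_{l\ge0}(U_l-C'l)_++C'$. If $C'$ is large, summation over $l$ gives $E[e^{c'U}\mid X_1,\dots,X_n]\le CM^C$ for some $c'>0$. Hence every moment of $U$ is bounded, and
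\[
\Xi\le\hQ^2/4+C_1\log R+U\qquad(w\in W).
\]
Fix $0<t<1$ with $tC_1\le\eta/2$, and apply this bound to the first factor of $\LL=\LL^t\LL^{1-t}$. We obtain (\ref{eq:dom}) with $c=t\tau/8$ and $\Psi=\LL^{1-t}$. The condition on $\Psi$ holds because $(1-t)\tau\le1$.

Let $\tau>1$. Then we are in (I), with $E[X^{4H-2}]<\infty$. By Lemma \ref{le:mult}, $\tau\Xi\le\tau U_*Q\le CU_*^2+\KK/32$. So (\ref{eq:dom}) holds with $c=1/4$, $\Psi=1$, and the uniformly integrable variable $U=CU_*^2$.

{\it Step 4.} Steps 1 and 3 give
\[
E_w[e^{c\hQ^2+c\KK/8}R^{\eta/2}]\le CM^{H/2}e^U\cdot\frac1v\int_WR^\eta e^{-c\hQ^2+c\KK/4}\Psi\,dw .
\]
The last factor has bounded expectation, by (\ref{eq:basic}) and (\ref{eq:int}). By (\ref{eq:markov}), $\hQ^2+\KK+\log R$ is uniformly integrable, and all its moments are bounded if $\tau\le1$. Step 2 gives the assertion for $Q^2$.
\end{proof}

For $j\le k+1$ let $\mathbf e_j=(\epsilon_j\psi_j(X_i)/\sigma)_i\in\R^n$. Let $I_n$ be the Gram matrix of these vectors, and $\xi_n=(\mathbf z\cdot\mathbf e_j)_j$. Since $\mathrm{tr}\,I_n\le M$, the pairs $(I_n,\xi_n)$ are tight. In (II), we pass to a subsequence along which they converge in law to a pair $(I,\xi)$. Given $I$, the law of $\xi$ is $\mathcal N(0,I)$. In (I), the whole sequence converges by the law of large numbers. There $I$ is the $Q$-Gram matrix of the functions $\epsilon_j\psi_j$, which is constant and positive definite.

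\begin{defn}
The renormalized distribution is the probability measure proportional to $\exp(\tau\xi\cdot\theta-\tau\theta^TI\theta/2)\,\Lambda^*$. Its average is denoted by $\langle\;\;\rangle$.
\end{defn}

\begin{lemma}\label{le:post}
Almost surely, the renormalized distribution is well defined and $I$ is positive definite on $\R^J$. The posterior distribution of $(\theta,a,u,y)$ converges in law to the renormalized distribution. Under the latter, $a$ has law $\omega/\omega(\R^H)$.
\end{lemma}
\begin{proof}
By (\ref{eq:T2}),
\begin{equation}\label{eq:lin}
\sup_{W_r}\Bigl|\mathbf f-\sum_j\theta_j\mathbf e_j\Bigr|^2\le C_r\sigma^{-2}\sum_i\err(X_i)^2\to0
\end{equation}
in probability. Indeed, in (I) the right side has expectation $C_rQ(\err)^2$. In (II) it is at most $C_rM(\rho\max|X_i|)^4$, and $\max|X_i|/\ell$ is tight.

Put $\widetilde\LL=\exp(\tau\xi_n\cdot\theta-\tau\theta^TI_n\theta/2)$. The map $\mathbf f\mapsto\exp(\tau\mathbf z\cdot\mathbf f-\tau|\mathbf f|^2/2)$, with values in $L^1$ of the law of $\mathbf z$, is Lipschitz on bounded sets, uniformly in $n$. Since $M$ is tight and $W_r$ has volume $O(v)$, it follows that $v^{-1}\int_{W_r}|\LL-\widetilde\LL|\varphi\,dw\to0$ in probability. By Lemma \ref{le:prior}, the image of $v^{-1}1_{W_r}\LL\varphi\,dw$ therefore converges in law to
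\[
1_{\{|\theta|\le r,\,y\le r\}}\exp(\tau\xi\cdot\theta-\tau\theta^TI\theta/2)\,\Lambda^*,
\]
jointly for finitely many $r$. Let $Z_r^*>0$ be the mass of this measure. Lemma \ref{le:ui} gives $\sup_{r'>r}E[1-Z_r^*/Z_{r'}^*]\to0$ as $r\to\infty$. Hence $Z^*_\infty<\infty$ almost surely, and the restriction to $W_r$ can be removed.

Suppose $\theta^TI\theta=0$ for some nonzero $\theta\in\R^J$. Since $\xi$ lies in the range of $I$, the density is invariant under translations along $\theta$. A tube around this line has infinite $\Lambda$-measure, which contradicts $Z^*_\infty<\infty$. The last assertion follows from the product form in Lemma \ref{le:prior}.
\end{proof}

\section{Proof of Main Theorems}\label{sec:proof}

\subsection{Proof of Theorem \ref{th:suff}}
\begin{proof}
We are in situation (I). On $W_r$, the function $f$ differs from $\sum\theta_j\epsilon_j\psi_j$ by $o(1)$ in the norm $Q$, by (\ref{eq:T2}). The same holds in probability in the empirical norm, by (\ref{eq:lin}). Lemma \ref{le:ui} controls the complement of $W_r$ and gives uniform integrability. So Lemma \ref{le:post} yields
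\[
E[D_3]\to\sigma^2D_1^*,\qquad E[D_2]\to\sigma^2D_2^*,\qquad E[D_4]\to\sigma^2D_2^*,
\]
where $D_1^*=E[\langle\theta^TI\theta\rangle]$ and $D_2^*=E[\langle\theta\rangle^TI\langle\theta\rangle]$ are finite. By (\ref{eq:loo}), $B_n\to0$.

Put $\nu=\tau(D_1^*-D_2^*)/2$, so that $E[V]\to2\nu/\beta$. By homogeneity, $\int\exp(\tau t\xi\cdot\theta-\tau t^2\theta^TI\theta/2)\,d\Lambda$ is proportional to $t^{-2\lambda}$. Differentiation at $t=1$ gives
\[
\tau\langle\theta^TI\theta\rangle=2\lambda+\tau\xi\cdot\langle\theta\rangle .
\]
Partial integration in $\xi$ gives $E[\xi\cdot\langle\theta\rangle]=\tau(D_1^*-D_2^*)=2\nu$. Hence $D_1^*=2\lambda/\tau+2\nu$ and $D_2^*=2(\lambda-\nu)/\tau+2\nu$. Substitution in (\ref{eq:GT}) proves (\ref{eq:limit}).
\end{proof}

\subsection{Proof of Theorem \ref{th:first}}
\begin{proof}
We may assume $s>4k-2$. Fix $s<s'<4k+2$ and write $L=L_n=n^{1/s'}$. Let $q_0$ be a finite normal scale mixture.

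{\it Step 1: the posterior at a distant input.} Let the first $n-1$ inputs have density $q_0$, and let $X_n\sim\mathcal N(0,L^2)$. We claim
\begin{equation}\label{eq:far}
E[m_{n-1}(X_n)^2]\to0,\qquad E[\bar f(X_n)^2]\to c_0,
\end{equation}
where $c_0>0$ does not depend on $q_0$. Let $w,w'$ be independent draws from the posterior $E'_w$. The two quantities are the expectations of $\Gamma(w,w')$ and $\Gamma(w,w)$, where $\Gamma$ is the bounded kernel
\begin{align*}
\Gamma(w,w')&=E_{X_n}[f(X_n,w)f(X_n,w')]\\
&=\frac12\sum_{h,h'}a_ha'_{h'}\Bigl(e^{-L^2(b_h-b'_{h'})^2/2}-e^{-L^2(b_h+b'_{h'})^2/2}\Bigr).
\end{align*}
All moments of $q_0$ are finite, so Lemma \ref{le:post} applies for every $\tau$. The limit law of $(u,y,u',y')$ is absolutely continuous.

If $\gamma>0$, then $Lb=(L\rho)yu$ and $L\rho\to\infty$. The $2H$ numbers $L|b_h|$, $L|b'_h|$, and the distances between them, tend to infinity in probability. Thus $\Gamma(w,w')\to0$ and $\Gamma(w,w)-|a|^2/2\to0$ in probability. This gives (\ref{eq:far}) with $c_0=\int|a|^2d\omega/(2\omega(\R^H))$.

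If $\gamma=0$, then
\[
\frac{\log(L|b|)}{\log n}=\frac1{s'}-\frac{1-y}{4k+2}-\frac y{4k-2}+o(1).
\]
The main term is decreasing in $y$ and vanishes at a point $y_0\in(0,1)$ depending only on $k,s'$. For $y>y_0$ we have $\Gamma(w,w)\to0$, and hence $\Gamma(w,w')\to0$. For distinct $y,y'<y_0$, the preceding argument applies. In the limit, $y$ is uniform on $(0,1)$ and independent of $a$. So (\ref{eq:far}) holds with the previous constant multiplied by $y_0$.

{\it Step 2: one scale.} Now use the density (\ref{eq:mix}) with a constant $\mu_n=\mu\in(0,1)$. Split the last expectation in (\ref{eq:loo}) according to the component from which $X_n$ is drawn.

By Lemma \ref{le:trig}(a) and (c), $\bar f(x)^2\le C_{q_0}(1+|x|)^{4H-2}\int\bar f^2q_0\,dx$. Hence, by (\ref{eq:up}) and Lemma \ref{le:crude}, the component $q_0$ contributes at most
\[
CnE\Bigl[\int\bar f^3q_0\,dx\Bigr]\le C_{q_0}nE\Bigl[\Bigl(\int\bar f^2q_0^{(n)}dx\Bigr)^{3/2}\Bigr]\to0
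\]
in absolute value.

The other component contributes $\mu/2$ times the expectation of $m_{n-1}(X_n)^2-m_n(X_n)^2$ with $X_n\sim\mathcal N(0,L^2)$. This difference is always at most $H$. With probability at least $1-\mu$, all the other inputs come from $q_0$. Conditionally on that event, the upper limit of its expectation is at most $-cc_0^2$, by (\ref{eq:low}), Jensen's inequality and (\ref{eq:far}). Therefore
\[
\limsup_{n\to\infty}B_n(q_0^{(n)})\le\frac\mu2\bigl(\mu H-(1-\mu)cc_0^2\bigr).
\]
The right side does not depend on $q_0$, and it is negative for small $\mu$.

{\it Step 3.} Since $f$ is bounded, $B_n(q)$ is continuous in $L^1(dx)$ for each $n$. Lemma \ref{le:hump} with $A_n=-B_n$ gives the required density. Finally, (\ref{eq:limit}) with any constants would imply $E[D_2-D_4]\to0$ by (\ref{eq:GT}), and then $B_n\to0$ by (\ref{eq:loo}).
\end{proof}

\subsection{Proof of Theorem \ref{th:second}}
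\begin{proof}
We may assume $s\ge2$. Fix $s<s'<4H-2$, and use (\ref{eq:mix}) with $L=n^{1/s'}$ and $\mu=\mu_n=(\log n)^2$. Put $K=\lfloor Ln^{-1/(4H-2)}\rfloor$, so that $\log K\asymp\log n$. Consider
\[
g_l(x)=\sin^{2H-1}(lx/L),\qquad1\le l\le K .
\]
Each $g_l$ is a sum of exactly $H$ sinusoids, with frequencies $(2h-1)l/L$ and fixed nonzero coefficients. Moreover $g_l(x)^2\le\min(1,x^{4H-2}/n)$. Under $q_0^{(n)}$, for large $n$,
\begin{equation}\label{eq:norm}
E\Bigl[\max_l\sum_ig_l(X_i)^2\Bigr]\le\int x^{4H-2}q_0\,dx+\mu\le2\mu .
\end{equation}

For $l<l'$, the largest frequency of $g_{l'}-g_l$ is at distance at least $1/L$ from zero and from the other frequencies. By Lemma \ref{le:trig}(d) and (b), the mean square of $g_{l'}-g_l$ under $\mathcal N(0,L^2)$ is at least $c$. Chernoff's inequality shows that, with probability at least $1-K^2e^{-c\mu}\to1$,
\[
\sum_i(g_{l'}(X_i)-g_l(X_i))^2\ge c\mu\quad\text{for all }l<l'.
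\]
Sudakov's inequality \cite{LT} states that $E[\max_l\mathbf z\cdot\mathbf g_l]\ge cd\sqrt{\log K}$ for $K$ vectors at mutual distances at least $d$. The expectation is nonnegative for arbitrary vectors.

Let $w_l$ be the parameter of the function $c_1\sigma\sqrt{(\log K)/\mu}\;g_l$, and define
\[
A_n(q)=\frac1{\log n}E\Bigl[\max_l\bigl(\Xi(w_l)-\hQ(w_l)^2/2\bigr)\Bigr].
\]
This functional does not depend on $\sigma$ or $\beta$, and it is continuous in $L^1(dx)$. By Sudakov's inequality and (\ref{eq:norm}), for large $n$,
\[
A_n(q_0^{(n)})\ge(cc_1-c_1^2)\frac{\log K}{\log n},
\]
where $c$ depends only on $H$. Take $c_1=c/2$. Lemma \ref{le:hump} gives a density $q$ with $\limsup A_n(q)\ge c_*>0$.

Use this $q$, and fix $\sigma,\beta$. Since $\max_l|w_l|\to0$, the ball of radius $n^{-2}$ around each $w_l$ lies in $W$ for large $n$. Its prior mass is at least $cn^{-4H}$. On this ball, $\log\LL$ varies by at most $Cn^{-2}\sum_i(1+|Y_i|)(1+|X_i|)$, whose expectation tends to zero. Hence
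\[
E[\log Z]\ge(\tau A_n(q)-4H)\log n-C .
\]
The relative entropy of the posterior with respect to the prior is nonnegative, so
\[
\log Z\le E_w[\log\LL]\le\beta\Bigl(\sum_iY_im_n(X_i)-\frac12D_4\Bigr).
\]
By (\ref{eq:GT}), $\tau E[V]\ge-n(E[T]-S)\ge E[\log Z]/\beta$. The theorem follows with $\tau_0=4H/c_*$.
\end{proof}

\subsection{Proof of Theorem \ref{th:power}}
\begin{proof}
For each fixed $\sigma$ we can use (\ref{eq:GT}) and (\ref{eq:loo}). Also $V,D_4\le D_3$. So it is enough to prove
\[
\limsup_{\sigma\to0}\;\limsup_{n\to\infty}\frac{E[D_3]}{\sigma^2}<\infty,\qquad
\lim_{\sigma\to0}\;\liminf_{n\to\infty}\frac{E[D_2]}{\sigma^2}=\infty .
\]
If the first statement were false, $E[E_w[\hQ^2]]$ would tend to infinity along some sequence of type (II). This contradicts Lemma \ref{le:ui}.

If the second were false, $E[D_2]/\sigma^2$ would be bounded along some sequence of type (II). Take a subsequence along which Lemma \ref{le:post} holds and each $\kappa_j^{-1/2}$ has a finite limit $t_j$. We have $t_J>0$, because $\kappa_J\asymp1$. Fix $x\ge1$. By (\ref{eq:T2}), uniformly on $W_r$,
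\[
f(\ell x,w)/\sigma=\sum_{j\le k+1}t_j\theta_j\psi_j(x)+o(1).
\]
On all of $W$, Lemma \ref{le:trig}(a) and (b) give $|f(\ell x,w)|/\sigma\le C_x\|f\|_\ell/\sigma\le C_xQ$. By Lemmas \ref{le:ui} and \ref{le:post}, $m_n(\ell x)/\sigma$ converges in law to
\[
P(x)=\sum_{j\le J}t_j\langle\theta_j\rangle\psi_j(x).
\]
Given $I$, the vector $(\xi_1,\dots,\xi_J)$ has a density. The average $\langle\theta_J\rangle$ is strictly increasing in $\xi_J$, since its derivative is $\tau$ times a positive variance. Thus $P$ has degree exactly $2J-1$ almost surely. On the other hand, $n\ell^{-\alpha}=1$ gives
\[
\frac{D_2}{\sigma^2}\ge c\int_1^\infty\Bigl(\frac{m_n(\ell x)}\sigma\Bigr)^2x^{-1-\alpha}dx .
\]
By Fatou's lemma and $4J-2>\alpha$,
\[
\liminf\frac{E[D_2]}{\sigma^2}\ge cE\Bigl[\int_1^\infty P(x)^2x^{-1-\alpha}dx\Bigr]=\infty,
\]
which is a contradiction.
\end{proof}

\section{Conclusion}

For a sum of $H\ge2$ sinusoids and the zero regression function, the least moment order which guarantees Watanabe's limit theorem is $4\lfloor\sqrt H\rfloor+2$ for $\beta\sigma^2\le1$, and $4H-2$ for all temperatures together. The first number arises because the posterior keeps amplitudes of order one at frequencies up to about $n^{-1/(4k+2)}$, so that a single input beyond the corresponding wavelength has an influence of order one.

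Two questions are not settled here. We have not decided the exponents $4J-2\le\alpha\le4k+2$ for power tails, which form a single point unless $H$ is a square. We have also not decided whether (\ref{eq:state}) can survive at low temperatures when $E[X^{4k+2}]$ is finite but (\ref{eq:limit}) fails.

\section*{Appendix}

We use Nazarov's form of Tur\'an's inequality \cite{N}. If $g$ is a linear combination of $p$ functions $e^{izx}$ with real $z$, $\Omega$ is an interval, and $\Omega'\subset\Omega$ has positive measure, then
\[
\sup_\Omega|g|\le\bigl(C_0|\Omega|/|\Omega'|\bigr)^{p-1}\sup_{\Omega'}|g|,
\]
where $C_0$ is an absolute constant.

\begin{lemma}\label{le:trig}
Let $g(x)=\sum_{h=1}^ja_h\sin(b_hx)$ with $j\le2H$ and arbitrary real $a_h,b_h$. Let $L>0$. The following hold with constants depending only on $H$, and in (c) also on $q$.
\begin{itemize}
\item[(a)] $\|g\|_{L'}\le C(L'/L)^{2j-1}\|g\|_L$ for $L'\ge L$.
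\item[(b)] $|g|\ge c\|g\|_L$ on a subset of $[L/2,L]$ of measure at least $L/4$.
\item[(c)] $\|g\|_1^2\le C\int g^2q\,dx$.
\item[(d)] $|a_j|\prod_z\min(1,L|b_j-z|)\le C\|g\|_L$, where $z$ runs over $0,\pm b_1,\dots,\pm b_{j-1}$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is a case of Nazarov's inequality. The same inequality shows that $\{|x|\le L;\ |g(x)|<t\|g\|_L\}$ has measure at most $CLt^{1/(2j-1)}$. This gives (b). It also gives (c), since $q$ is bounded below by a positive constant on some bounded set of positive measure.

For (d), we may assume that the product is nonzero. For each $z$ among $-b_j,\pm b_1,\dots,\pm b_{j-1}$, put $t_z=\min(L/(4H),1/|b_j-z|)$. The operator $g\mapsto g(\cdot+t_z)-e^{izt_z}g$ annihilates $e^{izx}$. It multiplies $e^{ib_jx}$ by a number of modulus at least $c\min(1,L|b_j-z|)$. Apply all these operators and evaluate at $0$. The result has modulus at most $2^{2j-1}\|g\|_L$, which proves (d).
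\end{proof}

\begin{lemma}\label{le:gauss}
Let $\mathbf z$ be standard normal in $\R^n$, and let $\mathcal P$ be a subspace of dimension at most $H$. Let $\mathbf g:[-1,1]^{2H}\to\R^n$ have Lipschitz constant at most $K$, where $K\ge2$. Put
\[
U=\sup\{\mathbf z\cdot\mathbf f-|\mathbf f|^2/4;\ \mathbf f\in\mathcal P+\mathbf g([-1,1]^{2H})\}.
\]
Then $E[e^{cU}]\le K^C$, where $c,C$ depend only on $H$.
\end{lemma}
\begin{proof}
Divide the cube into at most $(CK)^{2H}$ cubes of diameter at most $1/K$. For a small cube with center $w_0$, let $\chi$ be the length of the projection of $\mathbf z$ on $\mathcal P+\R\mathbf g(w_0)$. Let $\chi'$ be the supremum of $\mathbf z\cdot(\mathbf g(w)-\mathbf g(w_0))$ over this cube. For the corresponding vectors $\mathbf f$,
\[
\mathbf z\cdot\mathbf f-|\mathbf f|^2/4\le(|\mathbf f|+1)\chi+\chi'-|\mathbf f|^2/4\le\chi^2+\chi+\chi'.
\]
The image of the small cube is covered by $(C/t)^{2H}$ balls of radius $t\le1$, so $E[\chi']\le C$ by Dudley's entropy bound. Also $E[\chi]\le C$, and both variables are $1$-Lipschitz functions of $\mathbf z$. Gaussian concentration gives $E[e^{c(\chi^2+\chi+\chi')}]\le C$; see \cite{LT} for these two standard inequalities. Summation over the small cubes completes the proof.
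\end{proof}

\begin{lemma}\label{le:mult}
In situation (I), assume $E[X^{4H-2}]<\infty$. Then $|\Xi|\le U_*Q$ on $W$, where the random variables $U_*^2$ are uniformly integrable in $n$.
\end{lemma}
\begin{proof}
The function $f$ solves $\prod_h(d^2/dx^2+b_h^2)f=0$, and its initial data at $0$ consist of zeros and $\pm p_1,\dots,\pm p_H$. Solutions depend continuously on $b$ and on the initial data, and nonzero data give a nonzero solution on $[-1,1]$. By compactness and Lemma \ref{le:trig}(c),
\[
\max_{j\le H}|p_j|\le C\|f\|_1\le CQ/\sqrt n .
\]

Let $g(t)=\sin(\sqrt t)/\sqrt t$, which is entire, and $\zeta(t)=n^{-1/2}\sum_iY_iX_i\,g(X_i^2t)$. Then $\Xi=\sigma^{-2}\sqrt n\sum_ha_hb_h\zeta(b_h^2)$. Replace $\zeta$ by its interpolation polynomial of degree less than $H$ at the nodes $b_h^2$. By Newton's formula, the coefficients of this polynomial are at most $C\max_{j<H}\sup_{[0,1]}|\zeta^{(j)}|$. Since $\sum_ha_hb_h(b_h^2)^{j-1}=p_j$, we obtain $|\Xi|\le U_*Q$ with
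\[
U_*=C\sum_{j<H-1}|\zeta^{(j)}(0)|+C\sup_{[0,1]}|\zeta^{(H-1)}| .
\]

As $t\to\infty$, $g^{(H)}(t)=O(t^{-(H+1)/2})$. Since $H\ge2$, the function $g^{(H-1)}$ has bounded variation on $[0,\infty)$. Order the samples by the size of $X_i^2$. Summation by parts gives
\[
\sup_{[0,1]}|\zeta^{(H-1)}|\le C\max_{l\le n}\Bigl|n^{-1/2}\sum_{i\le l}Y_iX_i^{2H-1}\Bigr| .
\]
Put $M_*=1+n^{-1}\sum_iX_i^{4H-2}$. Doob's maximal inequality yields $E[U_*^4\mid X_1,\dots,X_n]\le CM_*^2$. The variables $M_*$ are averages of identically distributed integrable variables, so they are uniformly integrable. For $A,t>0$,
\[
E[U_*^21_{\{U_*^2>t\}}]\le CE[M_*1_{\{M_*>A\}}]+CA^2/t,
\]
which proves the assertion.
\end{proof}

\end{document}
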